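# SHARP IRREGULARITY THRESHOLDS FOR GAUSSIAN LOCAL TIMES AND PARAMETRIC RATES IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

We determine how irregular a real stationary Gaussian process must be to have a continuous local time. Suppose only that $E(X_u-X_0)^2\ge c|u|^{2H}$ near the origin. If $H<3/5$, the local time is jointly continuous, with no assumption of local nondeterminism. For every $H\in(3/5,1)$ there is such a process whose local time is unbounded. We also find the critical $L^p$ exponent for each $H$.

The same threshold governs kernel estimation of the marginal density of $G(X_t)$, where $G$ is an unknown $C^1$ function with $0<\inf G'\le\sup G'<\infty$. If $H<3/5$ and a logarithmic mixing condition holds, the estimator with bandwidth $h$ satisfies

$$E\sup_{h>0}\ \sup_{x\in\mathbb R}|f_{T,h}(x)-Ef_{T,h}(x)|^4=O(T^{-2}).$$

If $H>3/5$, there is an example with finite range of dependence in which no deterministic bandwidth gives a polynomial uniform rate.

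The proof applies the square function estimate for the light cone to a sequence of frequencies chosen from the spectrum.

*AMS subject classification.* 60J55, 60G15, 62G07, 42B15.
*Key words and phrases.* Local time, Gaussian process, density estimation, parametric rate, square function.

## 1. Introduction

When a stationary process with irregular paths is observed over $[0,T]$, its marginal density can be estimated with mean square error $O(1/T)$. This was discovered by Castellana and Leadbetter [7]. Their variance bound does not deteriorate as the bandwidth tends to zero, because the kernel estimator converges to the normalized local time (see Bosq and Davydov [6]).

Bosq [5] took this phenomenon in two directions. First, let $X$ be Gaussian, with a nondegenerate integrable covariance, and put $\sigma^2(u)=E(X_u-X_0)^2$. He showed that the pointwise rate is parametric exactly when $1/\sigma$ is integrable at the origin. Second, for geometrically mixing processes, he obtained the uniform rate $(\ln T/T)^{1/2}$ up to an iterated logarithm. This second result requires a smooth density and uses the bandwidth $T^{-1/4}$.

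The Gaussian criterion involves nothing but a lower bound on the increments. We ask which bound of this kind, say

$$\sigma(u)\ge c|u|^H\quad\text{near }0,\tag{1.1}$$

gives the parametric rate uniformly in space and in the bandwidth. Uniformity in the bandwidth is what allows one to dispense with smoothness of the density. It requires a bounded local time.

Two classical approaches to this last property are available (see the survey [9]). Berman's second moment method [1, 2] uses only (1.1). Together with Sobolev embedding, it gives continuity for $H<1/2$, and a local time in $L^p$ for $p<2H/(2H-1)$ when $H>1/2$. The other approach covers every $H<1$, but it assumes local nondeterminism or a related bound on conditional variances (Berman [3], Cuzick and DuPreez [8]). Recent regularity results such as [11] and [15] keep hypotheses of this type. These hypotheses concern arbitrarily many time points and cannot be read from (1.1). To our knowledge, the second moment exponents were the best available under (1.1) alone.

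We show that the true threshold is neither $1/2$ nor $1$. Under (1.1), the local time is jointly continuous if $H<3/5$. For $3/5\le H<1$ it belongs to $L^p$ whenever $2\le p<p^*(H)$, where

$$p^*(H)=\begin{cases}\dfrac{4H}{5H-3},&3/5\le H\le3/4,\\[2ex]\dfrac{4H-2}{3H-2},&3/4\le H<1,\end{cases}\tag{1.2}$$

and $p^*(3/5)=\infty$. For each $H>3/5$ we construct a process satisfying (1.1) whose local time is in no $L^p$ with $p>p^*(H)$. Under a mixing condition, the same exponents separate the norms in which kernel estimators always reach the parametric rate from those in which they may fail. The borderline case $p=p^*(H)$ is left open.

The main external tool is the square function estimate of Guth, Wang and Zhang [10]. The link between such estimates and averages over families of curves goes back to Mockenhaupt, Seeger and Sogge [13]. Here the curves are the sinusoids contained in a stationary Gaussian process. Each sinusoid produces a light cone in Fourier space, and the cone supplies the cancellation usually obtained from local nondeterminism.

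Section 2 fixes the setting and Section 3 states three lemmas. Local times are treated in Section 4, density estimation in Section 5 and sharpness in Section 6. All proofs are collected in Section 7.

## 2. Notation and assumptions

Let $(X_t,\ t\in\mathbb R)$ be a real, measurable, centered stationary Gaussian process, continuous in mean square and of variance one. Write $\phi$ for the standard normal density. The covariance of $X$ is $\int\cos(\lambda u)\,\mu(d\lambda)$, where $\mu$ is a probability measure on $[0,\infty)$. The first and second differences of $X$ have variances

$$\sigma^2(u)=\int|e^{i\lambda u}-1|^2\mu(d\lambda),\qquad \sigma_2^2(u)=\int|e^{i\lambda u}-1|^4\mu(d\lambda).$$

The local time $L_T$ of a process $Y$ is the density, when it exists, of the measure $D\mapsto\int_0^T\mathbb 1_D(Y_t)\,dt$. We write $|D|$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$ and $\|\cdot\|_\nu$ for that of $L^2(\nu)$. Constants $c,C$ may change from line to line.

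Three assumptions will be used.

**A.** For some $H\in(1/2,1)$ and $c>0$, we have $\sigma(u)\ge c|u|^H$ for $|u|\le1$.

**B.** The strong mixing coefficient $\alpha$ of $X$ satisfies $\sum_{i\ge0}\alpha(2^i)^{1/2}<\infty$.

**C.** The observed process is $Z_t=G(X_t)$, where $G$ is of class $C^1$ and $0<\inf G'\le\sup G'<\infty$.

Under C, $Z_t$ has a continuous density $f$ vanishing at infinity. Let $K$ be a bounded probability density supported in $[-1,1]$, and let $K_h(x)=K(x/h)/h$. The estimators are

$$f_{T,h}(x)=\frac1T\int_0^TK_h(x-Z_t)\,dt,\qquad h>0.$$

We let $f_{T,0}$ be the local time of $Z$ divided by $T$, and we put $K_0*f=f$.

For $2\le p\le\infty$ set

$$q=\frac1H\in(1,2),\qquad r=\min(p,4),\qquad \gamma=\gamma(H,p)=q-\frac32+\frac1p-\frac{q-1}{r}.\tag{2.1}$$

If $H<3/5$, then $\gamma>0$ for every $p$. If $H\ge3/5$, then $\gamma>0$ for $p<p^*(H)$ and $\gamma<0$ for $p>p^*(H)$.

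*Comments on assumptions.* A linear change of time reduces (1.1) to A. A bound with exponent $H\le1/2$ implies the bound with every larger exponent, so nothing is lost by taking $H>1/2$. Assumption A allows $\mu$ to be discrete or singular and to have arbitrarily long gaps. The function $\sigma$ need not be monotone, and no upper bound is imposed on it.

Assumption B is much weaker than the geometric mixing used in [5]. It is needed only in Section 5. Assumption C makes the model nonparametric: $f$ need not have any prescribed modulus of continuity.

## 3. Preliminary results

The first lemma is an elementary sublevel estimate.

**LEMMA 3.1.** *Let $\nu$ be a finite measure on $[0,\infty)$, let $m\in\{2,4\}$ and let $s_0,b>0$. Suppose that $\Theta=(\int\min(1,\lambda s_0)^m\nu(d\lambda))^{1/m}$ is positive. Then, with an absolute constant $C$,*

$$\Big|\Big\{s\in[-s_0,s_0]:\int|e^{i\lambda s}-1|^m\nu(d\lambda)\le b^m\Big\}\Big|\le Cs_0b/\Theta .$$

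The second lemma bounds the set of lags at which the process is nearly linear. Put

$$D(y,v)=\{u\in[-1,1]:\sigma(u)\le y,\ \sigma_2(u)\le v\}.$$

**LEMMA 3.2.** *If* A *holds, then $|D(y,v)|\le Cyv^{q-1}$ for $0<v\le y$.*

The first condition alone would give only $Cy^q$.

Now fix a Schwartz function $\psi$ whose Fourier transform $\hat\psi$ takes values in $[0,1]$, is supported in $[1/2,1]$, and satisfies $\sum_{j\ge0}\hat\psi(2^{-j/2}\xi)=1$ for $\xi\ge1$. For a process $Y$ and a set of times $J$, define

$$\Delta_J(x)=\Delta_{w,J}(x;Y)=\frac1w\int_J\psi\Big(\frac{x-Y_t}{w}\Big)dt,\qquad 0<w\le1 .$$

This is the part of the occupation measure at resolution $w$. The following bound is the core of the paper.

**LEMMA 3.3.** *Suppose that* A *holds and let $\varepsilon>0$. There is a constant $C$ such that*

$$E\int\Big(\sum_{J\in\mathcal P}|\Delta_{w,J}(x;X+g)|^2\Big)^2dx\le Cw^{3q-4-\varepsilon}\tag{3.1}$$

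*for every $w\in(0,1]$, every Borel function $g$, and every finite family $\mathcal P$ of disjoint Borel subsets of $[0,1]$.*

## 4. Local times

No long range condition is needed in this section.

**PROPOSITION 4.1.** *Suppose that* A *holds. Let $g$ be a real measurable process independent of $X$, and let $T>0$.*

(i) *If $\gamma(H,p)>0$, then $X+g$ has a local time and $E\|L_T\|_p^r<\infty$.*

(ii) *If $H<3/5$, then $L_t(x)$ has a version which is almost surely jointly continuous on $[0,T]\times\mathbb R$. It is Hölder continuous in $x$, uniformly in $t\le T$, of every order smaller than $(3-5H)/(4H)$.*

Stationarity of the increments is enough.

**COROLLARY 4.2.** *Let $W$ be a real, measurable, centered Gaussian process with stationary increments, continuous in mean square. Suppose that $E(W_u-W_0)^2\ge c|u|^{2H}$ near $0$, with $1/2<H<1$. Then the conclusions* (i) *and* (ii) *hold for the local time of $W$.*

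## 5. Density estimation

**PROPOSITION 5.1.** *Suppose that* A, B *and* C *hold and that $\gamma(H,p)>0$. Then*

$$E\sup_{h\ge0}\|f_{T,h}-K_h*f\|_p^r\le CT^{-r/2},\qquad T\ge1,\tag{5.1}$$

*and, for every $\kappa>1/r$,*

$$\sup_{h\ge0}\|f_{T,h}-K_h*f\|_p=o\big(T^{-1/2}(\ln T)^\kappa\big)\quad a.s.\tag{5.2}$$

*In particular, if $H<3/5$, both statements hold in the supremum norm, with $r=4$.*

The bias $\|K_h*f-f\|_p$ tends to zero with $h$. Hence the rate $T^{-1/2}$, with no logarithmic factor, is reached by the local time estimator and by all sufficiently small bandwidths, including those chosen from the data. No smoothness of $f$ beyond continuity is required.

For $p=\infty$, (5.2) has the factor $(\ln T)^\kappa$ with any $\kappa>1/4$. Thus, in the present model and for $H<3/5$, it also improves the almost sure rate of [5], Proposition 4.3.

## 6. Sharpness

**PROPOSITION 6.1.** *Let $3/5<H<1$. There is a process $X$ satisfying* A, *with continuous paths and with covariance vanishing outside $[-1,1]$, and there is a function $G$ satisfying* C, *such that the following statements hold for every $p\in(p^*(H),\infty]$.*

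(i) *Almost surely, on every time interval of positive length, the local time of $X$ exists but is not in $L^p$. In particular it is unbounded.*

(ii) *For some sequence $T_n\to\infty$,*

$$\inf_{h\ge0}E\|f_{T_n,h}-f\|_p\ge\frac{c}{(\ln\ln T_n)^2}.$$

In this example the joint density of $(Z_0,Z_u)$ is bounded by $C|u|^{-H}$ for $|u|\le1$, and the two variables are independent for $|u|\ge1$. So the Castellana–Leadbetter condition holds. It is compatible with the failure of every polynomial rate in the supremum norm. There is no conflict with [5], where $f$ is twice differentiable.

The value $3/5$ has a simple origin. Assumption A allows a path to look smooth at resolution $w$, provided its slope is of order $w^{1-q}$. Near a cubic critical point, such a path stays in a strip of width $w$ for a time $w^{1/3}w^{q-1}$. This time is much larger than $w$ exactly when $q<5/3$. Proposition 4.1 shows that no other mechanism gives a worse threshold.

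Statement (ii) concerns kernel and local time estimators. It is not a minimax bound over all estimators. We do not treat processes with values in $\mathbb R^d$, $d\ge2$.

## 7. Proofs

**PROOF OF LEMMA 3.1.** Consider the probability measure $\tilde\nu(d\lambda)=\Theta^{-m}\min(1,\lambda s_0)^m\nu(d\lambda)$. Let $s$ belong to the set in question. By Markov's inequality,

$$|e^{i\lambda s}-1|\le2(b/\Theta)\min(1,\lambda s_0)$$

on a set of $\lambda$ of $\tilde\nu$-measure at least $1/2$. For fixed $\lambda>0$, the points $s\in[-s_0,s_0]$ satisfying this inequality have measure at most $Cs_0b/\Theta$. Indeed, if $\lambda s_0\le1$ we have $|e^{i\lambda s}-1|\ge\lambda|s|/2$, and otherwise we use periodicity. Fubini's theorem concludes the proof. □

**PROOF OF LEMMA 3.2.** We do not use the normalization of $\mu$ here, so we may assume that $c=1$ in A. For $M\ge1$, let $\kappa_M$ be the supremum of $|D(y,v)|/(yv^{q-1})$ over $0<v\le y\le Mv$. It is finite because $D(y,v)\subset[-y^q,y^q]$. We must bound it independently of $M$.

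Fix such $y,v$, write $D=D(y,v)$, and let $R=\max D$. We may assume $R>0$. Define $b$ by

$$b^{q-1}=R/(4y).$$

Since $R\le y^q$, we have $b\le y$, and therefore $b^q\le R$. Choose $C_0\ge1$ with $192\,C_0^{q-2}\le1/2$, which is possible since $q<2$. If $b\le C_0v$, then $|D|\le2R\le Cyv^{q-1}$. Assume from now on that $b>C_0v$, and set

$$a^2=\mu((1/R,\infty)),\qquad m^2=\int_{\lambda\le1/R}\lambda^2\mu(d\lambda).$$

Since $mR/2\le\sigma(R)\le y$, we have $m\le b^{1-q}/2$.

Suppose first that $a\ge v(b/v)^{2q-2}$. Lemma 3.1 with exponent $4$ gives

$$|D|\le CR(v/a)^{1/2}\le CR(v/b)^{q-1}=4Cyv^{q-1}.$$

Suppose next that $a<v(b/v)^{2q-2}$. Cover $[-R,R]$ by at most $3R/b^q=12y/b$ intervals of length $b^q$. Let $s$ be the difference of two points of $D$ in the same interval. From $|e^{i\lambda(u-u')}-1|\le|e^{i\lambda u}-1|+|e^{i\lambda u'}-1|$ we get $\sigma_2(s)\le4v$. Splitting the spectrum at $1/R$ and using the Cauchy–Schwarz inequality on the upper part,

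$$\sigma(s)\le m|s|+(a\sigma_2(s))^{1/2}\le m|s|+2(av)^{1/2}.$$

As $|s|\le b^q$, we have $m|s|\le|s|^H/2\le\sigma(s)/2$. Hence $\sigma(s)\le y'$, where $y'=4v(b/v)^{q-1}$.

So the part of $D$ in each interval lies in a translate of $D(y',4v)$. Since $1\le y'/(4v)\le M$, it follows that

$$|D|\le\frac{12y}{b}\,\kappa_M\,y'(4v)^{q-1}\le192\,\kappa_M(b/v)^{q-2}yv^{q-1}\le\frac{\kappa_M}2\,yv^{q-1}.$$

Altogether $\kappa_M\le\max(C,\kappa_M/2)$, whence $\kappa_M\le C$. □

**PROOF OF LEMMA 3.3.** We rely on the following result of Guth, Wang and Zhang ([10], Theorem 1.1). Let

$$\Gamma=\{\xi\in\mathbb R^3:\xi_1^2+\xi_2^2=\xi_3^2,\ 1/2\le\xi_3\le1\}.$$

**LEMMA 7.1.** *Cut $\Gamma$ into $M$ equal angular sectors. Let $F_1,\dots,F_M\in L^4(\mathbb R^3)$, and suppose that $\hat F_i$ is supported within distance $M^{-2}$ of the $i$th sector. Then, for every $\varepsilon>0$,*

$$\int\Big|\sum_iF_i\Big|^4\le C_\varepsilon M^\varepsilon\int\Big(\sum_i|F_i|^2\Big)^2 .$$

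The theorem in [10] is stated for an arbitrary decomposition subordinate to a cover by sectors of width $R^{-1/2}$. To obtain the form above, take $R=cM^2$ and group boundedly many $F_i$ in each sector.

(i) *A positive Fourier formula.* Fix $w$. Let $Y$ be a centered stationary Gaussian process with finite spectral measure $\nu$, and put

$$S(\mathcal P,\nu)=E\int\Big(\sum_{J\in\mathcal P}|\Delta_{w,J}(x;Y)|^2\Big)^2dx .$$

Write $t\sim t'$ when $t$ and $t'$ belong to the same member of $\mathcal P$. Fourier inversion gives

$$S(\mathcal P,\nu)=\frac1{(2\pi w)^3}\int_{t_1\sim t_3,\ t_2\sim t_4}\int\prod_{i=1}^4\hat\psi(c_i)\,\exp\Big(-\frac{\|F\|_\nu^2}{2w^2}\Big)\,dc_1\,dc_2\,dc_3\,dt,\tag{7.1}$$

where $c_4=c_1+c_2-c_3$ and

$$F(\lambda)=c_1e^{i\lambda t_1}+c_2e^{i\lambda t_2}-c_3e^{i\lambda t_3}-c_4e^{i\lambda t_4}.$$

The integrand is nonnegative. This has three consequences.

(a) $S(\mathcal P,\nu)$ decreases when $\nu$ increases.

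(b) If $Y$ is replaced by $Y+g$ with $g$ deterministic, the integrand is multiplied by a factor of modulus one. So the expectation is then at most $S(\mathcal P,\nu)$.

(c) If the members of $\mathcal P$ lie in $I$, then $S(\mathcal P,\nu)\le S(\{I\},\nu)$.

It is therefore enough to bound $S(\{[0,1]\},\mu)$, and only for small $w$.

(ii) *Refining a partition by one frequency.* Cut the circle into $M$ equal arcs. Let $\mathcal P^{\lambda,M}$ be obtained by splitting each member of $\mathcal P$ according to the arc which contains $\lambda t$ modulo $2\pi$. We claim that

$$S(\mathcal P,\nu+a^2\delta_\lambda)\le C_\varepsilon M^\varepsilon S(\mathcal P^{\lambda,M},\nu)\qquad\text{if }a\ge wM^2,\tag{7.2}$$

where $\delta_\lambda$ is the unit mass at $\lambda$.

By (a) we may take $a=wM^2$. The measure $\nu+a^2\delta_\lambda$ corresponds to the process

$$Y_t+a(z_1\cos\lambda t+z_2\sin\lambda t),$$

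with $z$ standard normal in $\mathbb R^2$ and independent of $Y$. Fix $Y$ and regard $\Delta_J$ as a function of $(z,x)$. In the variables $(M^2z,x/w)$, its Fourier transform is carried by the closure of

$$\{c(-\cos\lambda t,-\sin\lambda t,1):1/2\le c\le1,\ t\in J\}\subset\Gamma .$$

Choose a positive Schwartz function $\eta$ on $\mathbb R^2$ such that $\hat\eta$ is supported in the unit disc and $\eta^4$ dominates the normal density. A large multiple of $\eta_0*e^{-|\cdot|^2/16}$ will do, where $\eta_0\ge0$ is a nonzero Schwartz function with Fourier support in that disc. Multiplication by $\eta(z)$ enlarges the above Fourier support by at most $M^{-2}$.

Let $J_i$ be the part of $J$ corresponding to the $i$th arc, and let $(\epsilon_J)$ be independent random signs. Apply Lemma 7.1 to $F_i=\eta\sum_J\epsilon_J\Delta_{J_i}$ and average over the signs. Jensen's inequality on the left, and Minkowski's and Khintchine's inequalities on the right, give

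$$\iint\eta^4\Big(\sum_J|\Delta_J|^2\Big)^2dx\,dz\le3C_\varepsilon M^\varepsilon\iint\eta^4\Big(\sum_{J,i}|\Delta_{J_i}|^2\Big)^2dx\,dz .$$

Take the expectation with respect to $Y$. The left side then dominates $S(\mathcal P,\nu+a^2\delta_\lambda)$. On the right, use (b) for each fixed $z$. This proves (7.2).

The measure $\mu$ need not have atoms, but convexity provides a substitute. Let $Q\ge1$, let $\mu(\Lambda)>0$ and put $a^2=\mu(\Lambda)/Q$. By Jensen's inequality,

$$\exp\Big(-\frac{\|F\|_{\mu/Q}^2}{2w^2}\Big)\le\frac1{\mu(\Lambda)}\int_\Lambda\exp\Big(-\frac{a^2|F(\lambda)|^2}{2w^2}\Big)\mu(d\lambda).$$

By (7.1), some $\lambda\in\Lambda$ therefore satisfies $S(\mathcal P,\nu+\mu/Q)\le S(\mathcal P,\nu+a^2\delta_\lambda)$. For this $\lambda$,

$$S(\mathcal P,\nu+\mu/Q)\le C_\varepsilon M^\varepsilon S(\mathcal P^{\lambda,M},\nu)\qquad\text{whenever }wM^2\le(\mu(\Lambda)/Q)^{1/2}.\tag{7.3}$$

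(iii) *Choice of the frequencies.* Fix $\delta\in(0,1/100)$ and use (7.3) with $\varepsilon=\delta^2$. Choose $n_0\ge2$ such that $C_{\delta^2}(2n)^{\delta^2}\le n^\delta$ for $n>n_0$. Set

$$N=n_0!,\qquad I=[0,1/N],\qquad Q=\lceil w^{-\delta}\rceil,\qquad v=Q^{16}w .$$

For a partition $\mathcal P$ of $I$, let $V=\{t-t':t\sim t'\}$. We show that, for small $w$, there is a partition satisfying

$$S(\{I\},\mu)\le w^{-4\delta}S(\mathcal P,\mu/2)\tag{7.4}$$

and

$$\text{either}\quad|V|\le2Q^2w^3\quad\text{or}\quad\sigma_2(Nd)\le v\ \text{ for all }d\in V.\tag{7.5}$$

Write $\langle\theta\rangle$ for the distance from $\theta$ to $2\pi\mathbb Z$. Starting from $\mathcal P_0=\{I\}$, we construct finer and finer partitions $\mathcal P_j$, with difference sets $V_j$. Step $j$ produces a frequency $\lambda_j$, an integer $n_j\in[2,Q]$, a number $\theta_j>0$ and a point $d_j\in V_{j-1}$ such that

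$$S\big(\mathcal P_{j-1},(1-\tfrac{j-1}Q)\mu\big)\le n_j^\delta\,S\big(\mathcal P_j,(1-\tfrac jQ)\mu\big),\tag{7.6}$$

$$\langle n\lambda_jd_j\rangle\ge\theta_j\quad(0<n<n_j),\qquad\langle\lambda_jd\rangle\le\theta_j/Q^2\quad(d\in V_j).\tag{7.7}$$

Given $\mathcal P_{j-1}$, define

$$\beta(\lambda)=\sup_{d\in V_{j-1}}\ \min_{1\le n\le Q}\langle n\lambda d\rangle .$$

Suppose that $\beta(\lambda)\le Q^{-4}$. Then each $d\in V_{j-1}$ determines a unique irreducible fraction $m/n$, with $n\le Q$, such that $|\lambda d-2\pi m/n|\le\beta(\lambda)$. Let $n(\lambda)$ be the largest denominator that occurs. There are two kinds of steps.

*First kind.* Suppose that, for some $\theta\in(0,\pi]$, the set $\Lambda=\{\beta>\theta\}$ has $\mu(\Lambda)\ge Q^{14}w^2\theta^{-4}$. Take $\lambda_j\in\Lambda$ from (7.3), and let $M=\lceil2\pi Q^2/\theta\rceil\le Q^3/\theta$. Then

$$wM^2\le(\mu(\Lambda)/Q)^{1/2}\le1,$$

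so $C_{\delta^2}M^{\delta^2}\le Q^\delta$ for small $w$. Put $\mathcal P_j=\mathcal P_{j-1}^{\lambda_j,M}$, $n_j=Q$ and $\theta_j=\theta$. The inequality $\beta(\lambda_j)>\theta$ supplies $d_j$, and (7.6) and (7.7) hold.

*Second kind.* Suppose that $\Lambda=\{\lambda:\beta(\lambda)\le Q^{-4},\ n(\lambda)>n_0\}$ has $\mu(\Lambda)\ge Q^{14}w^2$. Take $\lambda_j\in\Lambda$ from (7.3). Put $n_j=n(\lambda_j)$, $M=2n_j$, $\mathcal P_j=\mathcal P_{j-1}^{\lambda_j,M}$ and $\theta_j=1/Q$. The condition in (7.3) holds, and (7.6) follows from the choice of $n_0$.

Let $d_j$ be a point whose denominator is $n_j$. For $0<n<n_j$ we have

$$\langle n\lambda_jd_j\rangle\ge2\pi/n_j-Q^{-3}\ge\theta_j.$$

If $d\in V_j$, then $\langle\lambda_jd\rangle\le\pi/n_j$. The fraction attached to $d$ has denominator at most $n_j$, so it must be an integer. Thus $\langle\lambda_jd\rangle\le Q^{-4}$, and (7.7) holds.

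We stop after step $k$ if $n_1\cdots n_k\ge w^{-3}$, or if neither kind of step is possible. Then $k\le1+3\log_2(1/w)\le Q/2$ and $n_1\cdots n_k\le Qw^{-3}$. Hence (7.6) and (a) give (7.4) with $\mathcal P=\mathcal P_k$. It remains to check (7.5).

Suppose that $n_1\cdots n_k\ge w^{-3}$. We use a dissociation argument familiar in additive combinatorics (cf. [16], Chapter 4). The sets

$$V_k+m_1d_1+\dots+m_kd_k,\qquad0\le m_j<n_j,$$

are pairwise disjoint. Indeed, assume that two of them meet, and let $j$ be the first index at which their coefficients differ. Then $(m_j-m_j')d_j$ is a sum of at most $2+kQ<Q^2$ elements of the symmetric set $V_j$. This contradicts (7.7). All these sets lie in an interval of length $2+2kQ\le2Q^2$, so $|V_k|\le2Q^2w^3$.

Suppose instead that no step is possible. Then $\mu(\beta>\theta)\le Q^{14}w^2\theta^{-4}$ for all $\theta>0$. Integrating,

$$\int\beta^4d\mu\le CQ^{14}w^2\ln(1/w).$$

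Moreover, outside a set of $\mu$-measure at most $2Q^{30}w^2$, we have both $\beta(\lambda)\le Q^{-4}$ and $n(\lambda)\le n_0$. For such $\lambda$ every denominator divides $N$, so $\langle N\lambda d\rangle\le N\beta(\lambda)$ for all $d\in V_k$. Therefore

$$\sigma_2^2(Nd)\le N^4\int\beta^4d\mu+32Q^{30}w^2\le v^2$$

for small $w$. This proves (7.5).

(iv) *Estimate for the final partition.* In the first case of (7.5), formula (7.1) gives $S(\mathcal P,\mu/2)\le Cw^{-3}|V|^2\le CQ^4w^3$.

Consider the second case. We have $\sigma^2(Nd)\le\sigma_2(Nd)$ and $\sigma(Nd)\le N\sigma(d)$. So A and Lemma 3.2 give

$$|d|\le Cv^{q/2}\quad(d\in V),\qquad|\{d\in V:\sigma(d)\le y\}|\le Cyv^{q-1}\quad(y\ge v).\tag{7.8}$$

The part of (7.1) where $\|F\|_\mu>v$ is at most $w^{-3}\exp(-Q^{32}/4)$. Let $\Omega$ be the measure of the remaining set of variables, with all $c_i\in[1/2,1]$. We prove that

$$\Omega\le Cv^{3q-1}\ln^2(1/v).\tag{7.9}$$

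Use the variables $t_2,c_2,c_3$ together with

$$d=t_1-t_3,\qquad d'=t_4-t_2,\qquad t=t_3-t_2,\qquad\zeta=c_1-c_3=c_4-c_2 .$$

Then $d,d'\in V$ and

$$|F|=|e^{i\lambda t}U-U'|,\qquad U=c_1e^{i\lambda d}-c_3,\qquad U'=c_4e^{i\lambda d'}-c_2 .$$

By symmetry we may assume $\sigma(d')\le\sigma(d)$. Put $\ell(\lambda)=|e^{i\lambda d}-1|$, so that $\|\ell\|_\mu=\sigma(d)$ and

$$|U|^2=\zeta^2+c_3(c_3+\zeta)\ell^2 .$$

In particular $\max(|\zeta|,\ell/2)\le|U|\le|\zeta|+\ell$. We shall use twice the following consequence of the Cauchy–Schwarz inequality:

$$\Big\|\frac{\ell^2}{b+\ell}\Big\|_\mu\ge\frac{\sigma^2(d)}{b+\sigma(d)},\qquad b>0.\tag{7.10}$$

Let $y,z\in\{v,2v,4v,\dots\}$ be defined by

$$y/2<\max(\sigma(d),v)\le y,\qquad z/2<\max(|\zeta|,v)\le z.$$

Both are at most $4$. Fix $y$ and $z$. By (7.8), the triple $(d,d',\zeta)$ ranges over a set of measure at most

$$Cy^2v^{2q-2}z.\tag{7.11}$$

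Now fix $d,d',\zeta,c_2$, and hence $U'$. A necessary condition on $c_3$, which does not involve $t$, is $\||U|-|U'|\|_\mu\le v$. When $c_3$ changes by an amount $\omega$ within its range, $|U|$ changes by at least $|\omega|\ell^2/(2(z+\ell))$. By (7.10), the admissible values of $c_3$ have measure at most

$$Cv(y+z)/y^2.\tag{7.12}$$

This bound is trivially true when $y=v$.

Finally fix $c_3$ as well. If $s$ is the difference of two admissible values of $t$, then $|s|\le1$ and $\|(e^{i\lambda s}-1)U\|_\mu\le2v$. In particular $|\zeta|\sigma(s)\le2v$. By A,

$$|s|\le s_0:=C(v/z)^q,\tag{7.13}$$

which is again trivial when $z=v$.

We also have $\|(e^{i\lambda s}-1)\ell\|_\mu\le4v$. Since $\ell\le\lambda|d|$,

$$\ell\min(1,\lambda s_0)\ge\frac{\ell^2}{|d|/s_0+\ell}.$$

Apply Lemma 3.1 to the measure $\ell^2\mu$, with exponent $2$, and use (7.10). When $y>v$, we find that the admissible values of $t$ have measure at most

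$$C\Big(\frac{vs_0}{y}+\frac{v|d|}{y^2}\Big).\tag{7.14}$$

If $y\le z$, the product of the bounds (7.11), (7.12) and (7.13) is at most

$$Cv^{3q-1}z^{2-q}\le Cv^{3q-1}.$$

If $y>z$, we use (7.14) in place of (7.13). By (7.8), the product is then at most

$$C\big(v^{3q}z^{1-q}+v^{5q/2}z/y\big)\le C\big(v^{2q+1}+v^{5q/2}\big)\le Cv^{3q-1},$$

since $q<2$. Summing over $y$ and $z$ proves (7.9).

(v) *Conclusion.* Combining (7.4) with part (iv), and using $3q-1<5$, we get

$$S(\{I\},\mu)\le Cw^{3q-4-90\delta}.$$

By Minkowski's inequality and stationarity, $S(\{[0,1]\},\mu)\le N^4S(\{I\},\mu)$. Since $\delta$ is arbitrarily small, (3.1) follows. □

**PROOF OF PROPOSITION 4.1.** By stationarity we may take $T=1$. We condition on $g$; all the bounds below are uniform in $g$.

(i) Write $\Delta_w=\Delta_{w,[0,1]}$. Plancherel's identity and A give

$$E\|\Delta_w\|_2^2\le\frac Cw\int_0^1\exp\Big(-\frac{\sigma^2(u)}{8w^2}\Big)du\le Cw^{q-1}.$$

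We interpolate between this bound and Lemma 3.3 by Hölder's inequality. For $2\le r\le4$,

$$E\|\Delta_w\|_r^r\le Cw^{2-q+r(q-3/2)-\varepsilon}.\tag{7.15}$$

The Fourier transform of $\Delta_w$ is supported in $[-1/w,1/w]$. Bernstein's inequality therefore gives $\|\Delta_w\|_p\le Cw^{1/p-1/r}\|\Delta_w\|_r$, and

$$\big(E\|\Delta_w\|_p^r\big)^{1/r}\le Cw^{\gamma-\varepsilon}.\tag{7.16}$$

Let $m$ be the occupation measure on $[0,1]$. By the choice of $\psi$, there is a Schwartz function $\chi$, with compactly supported Fourier transform, such that

$$m=\chi*m+2\,\mathrm{Re}\sum_{j\ge0}\Delta_{2^{-j/2}}\tag{7.17}$$

in the sense of distributions. If $\gamma>0$, then (7.16) shows that the series converges absolutely in $L^r(P;L^p)$. This proves (i).

(ii) Choose $n$ with $2^{-n}\le w^2<2^{1-n}$. Each interval $[0,t]$ is the union of a remainder of length at most $w^2$ and of dyadic intervals, at most one from each generation $0,\dots,n$. The remainder contributes at most $Cw$ to $\|\Delta_{w,[0,t]}\|_\infty$.

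Let $\mathcal P$ be one generation. By Bernstein's inequality and Lemma 3.3,

$$E\max_{J\in\mathcal P}\|\Delta_{w,J}\|_\infty^4\le\frac Cw\,E\sum_{J\in\mathcal P}\|\Delta_{w,J}\|_4^4\le Cw^{3q-5-\varepsilon}.$$

Hence

$$E\sup_{t\le1}\|\Delta_{w,[0,t]}\|_\infty^4\le Cw^{3q-5-2\varepsilon}.$$

If $q>5/3$, the series (7.17), written for $[0,t]$, converges almost surely uniformly in $(t,x)$. Its terms are jointly continuous, so its sum is too. The Hölder norm of order $b\in(0,1)$ of $\Delta_{w,[0,t]}$ is at most $Cw^{-b}\|\Delta_{w,[0,t]}\|_\infty$. So the series also converges in that norm, uniformly in $t$, when $b<(3q-5)/4$. □

**PROOF OF COROLLARY 4.2.** Split the spectral representation of $W$ at frequency $1$. This gives $W_t-W_0=X_t-X_0+g_t$, where $X$ is stationary, $g$ is independent of $X$, and $E(g_u-g_0)^2\le Cu^2$. Since $H<1$, the process $X$ satisfies A after rescaling time and space. Adding the random constant $W_0-X_0$ only translates the local time of $X+g$, and Proposition 4.1 applies. □

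**PROOF OF PROPOSITION 5.1.** We need two known facts.

- For a stationary Gaussian process, the maximal correlation between past and future at distance $u$ is at most $2\pi\alpha(u)$ (Kolmogorov and Rozanov [12]).
- Let $(\xi_i)$ be centered and stationary, with maximal correlation coefficients bounded by $\rho(n)$, where $\sum_i\rho(2^i)^{1/2}<\infty$. Then, for $2\le r\le4$,

$$E\max_{k\le n}|\xi_1+\dots+\xi_k|^r\le Cn^{r/2}E|\xi_1|^r,\tag{7.18}$$

  with $C$ depending only on $r$ and $\rho$ (Shao [14], Theorem 1.1).

Apply (7.18) to the real and imaginary parts of

$$\xi_i(x)=\Delta_{w,[i-1,i]}(x;X)-E\Delta_{w,[i-1,i]}(x;X),$$

and integrate in $x$. With (7.15) and Bernstein's inequality, we obtain

$$\Big(E\max_{k\le n}\|\xi_1+\dots+\xi_k\|_p^r\Big)^{1/r}\le Cn^{1/2}w^{\gamma-\varepsilon}.$$

The term $\chi*m$ is treated in the same way. Let $L$ be the local time of $X$. Summing over $w$ in (7.17) gives $E\max_{k\le n}\|L_k-k\phi\|_p^r\le Cn^{r/2}$. Since $L_t$ is nondecreasing in $t$, it follows that

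$$E\sup_{t\le T}\|L_t-t\phi\|_p^r\le CT^{r/2},\qquad T\ge1.\tag{7.19}$$

A change of variables gives

$$(f_{T,0}-f)(G(x))=\frac{L_T(x)/T-\phi(x)}{G'(x)}.$$

Also $f_{T,h}-K_h*f=K_h*(f_{T,0}-f)$. Consequently,

$$\sup_{h\ge0}\|f_{T,h}-K_h*f\|_p\le C\|L_T/T-\phi\|_p .$$

Now (5.1) follows from (7.19). So does (5.2), by Markov's inequality and the Borel–Cantelli lemma along $T=2^k$. □

**PROOF OF PROPOSITION 6.1.** Let $k\ge0$ be a smooth function supported in $[0,1]$ with $\int k^2=1$. Put $Y(s)=\int k(s-u)\,dB_u$, where $B$ is a two-sided Brownian motion. This process is smooth, stationary and $1$-dependent, and

$$E(Y(s)-Y(0))^2\ge c\min(1,s^2).$$

We first show that it has nearly degenerate critical points with the expected probability.

**LEMMA 7.2.** *There are constants $c,C>0$ with the following property. Let $0<\tau\le1/5$, and let $g$ be a deterministic function whose derivatives of orders $1,2,3$ are bounded by $1$ on $[-1,1]$. Put $\tilde Y=Y+g$. With probability at least $c\tau^2$, we have $|\tilde Y'''|\le C$ on $[-1,1]$, and some $s_1\in[-1/2,1/2]$ satisfies*

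$$\tilde Y'(s_1)=0,\qquad|\tilde Y''(s_1)|\le C\tau .$$

**PROOF.** On $[-1,1]$ the process $Y$ depends only on the white noise on $[-2,1]$. Project this noise on the polynomials of degree at most $3$. Convolution with $k$ maps this space of polynomials onto itself. So, on $[-1,1]$,

$$Y(s)=b_0+b_1s+b_2s^2/2+b_3s^3/6+Y^\circ(s),$$

where $(b_i)$ is a nondegenerate Gaussian vector independent of the smooth process $Y^\circ$.

Choose $C_1\ge1$, independent of $g$, such that with probability at least $1/2$ the first three derivatives of $Y^\circ+g$ are bounded by $C_1$. Condition on such a path, and require $8C_1\le b_3\le9C_1$ and $|b_2|\le C_1$. Then

$$7C_1\le\tilde Y'''\le10C_1,\qquad|\tilde Y''(0)|\le2C_1.$$

Thus $\tilde Y''$ vanishes at a point $s_*$ with $|s_*|\le2/7$, and $s_*$ does not depend on $b_1$.

The condition $-\tau^2\le\tilde Y'(s_*)\le0$ confines $b_1$ to an interval of length $\tau^2$ inside a fixed compact set. So these requirements hold together with probability at least $c\tau^2$. They imply $\tilde Y'(s_*+\tau)>0$. Hence $\tilde Y'$ has a zero $s_1\in[s_*,s_*+\tau]$, and $|\tilde Y''(s_1)|\le10C_1\tau$. □

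*Construction of $X$.* Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and set

$$a_n=2^{-n!},\qquad w_n=a_{n+1},\qquad\lambda_n=w_n^{1-q}/a_n,\qquad X_t=\sum_{n\ge1}a_nY_n(\lambda_nt).$$

We omit the constant factor which normalizes the variance. Note that $a_n=w_n^{o(1)}$ and $\lambda_n=w_n^{1-q+o(1)}$.

The covariance of $X$ vanishes outside $[-1,1]$, since $\lambda_n\ge1$. For $w_n^q\le u\le a_n^q$, the $n$th term gives

$$\sigma(u)\ge c\min(a_n,w_n^{1-q}u)\ge cu^H.$$

These intervals cover $(0,a_1^q]$, and the first term handles $a_1^q\le u\le1$. So A holds.

Suprema of Gaussian processes with continuous paths on $[0,1]$ have Gaussian tails. By the Borel–Cantelli lemma, almost surely for large $n$, the process $Y_n$ and its first three derivatives are bounded by $\ln\lambda_n$ on $[0,\lambda_n]$. Hence $X$ has continuous paths, and the following statements hold almost surely for large $n$.

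- The sum of the terms of index $i>n$ is at most $w_n^{1-o(1)}$ in absolute value on $[0,1]$.
- The function $g_n(s)=a_n^{-1}\sum_{i<n}a_iY_i(\lambda_is/\lambda_n)$ has derivatives of orders $1,2,3$ bounded by $w_n^{q-1-o(1)}\le1$ on $[0,\lambda_n]$.

*Concentration of the occupation measure.* Fix $p>p^*(H)$, so that $\gamma<0$. Fix also $0<\varepsilon<\min(|\gamma|,q-1)/4$ and an interval $I\subset[0,1]$ of positive length. Put

$$\tau_n=\begin{cases}1/5,&p\le4,\\ \lambda_n^{-1/2}w_n^{-\varepsilon},&p>4,\end{cases}\qquad\varrho_n=(w_n/\tau_n)^{1/2}.$$

Since $q<5/3$, we have $w_n^{1/3}\le\tau_n\le1/5$ for large $n$. In particular $\varrho_n\le\tau_n$.

The interval $\lambda_nI$ contains at least $c\lambda_n$ blocks of length $2$ at mutual distance at least $1$. Given $g_n$, apply Lemma 7.2 to $Y_n+g_n$ on each block. The resulting events are conditionally independent, and $\lambda_n\tau_n^2\ge w_n^{-2\varepsilon}$ for large $n$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely for large $n$, the number $N_n$ of events which occur is at least $c\lambda_n\tau_n^2$.

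In each such block, Taylor's formula shows that $Y_n+g_n$ oscillates by at most

$$C(\tau_n\varrho_n^2+\varrho_n^3)\le Cw_n$$

on $[s_1-\varrho_n,s_1+\varrho_n]$. Let $G$ be any function satisfying C. We have found $N_n$ disjoint subintervals of $I$, each of length $2\varrho_n/\lambda_n$, on which $G(X)$ oscillates by at most $w_n^{1-\varepsilon}$.

Let $0\le h\le w_n$, and let $m_{I,h}$ be the local time of $G(X)$ on $I$, convolved with $K_h$ if $h>0$. This local time exists by Proposition 4.1 with $p=2$. Each of our subintervals contributes to $m_{I,h}$ a nonnegative function of integral $2\varrho_n/\lambda_n$, supported in an interval of length $3w_n^{1-\varepsilon}$. We use Hölder's inequality for each contribution and, for finite $p$, the inequality $(\sum u_i)^p\ge\sum u_i^p$. This gives

$$\|m_{I,h}\|_p\ge cN_n^{1/p}\varrho_n\lambda_n^{-1}w_n^{(1-\varepsilon)(1/p-1)}.$$

Up to an error of at most $2\varepsilon$ for large $n$, the exponent of $w_n$ on the right is at most

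$$q-\frac32+\frac{2-q}p\quad\text{if }p\le4,\qquad\frac{3q-5}4+\frac1p\quad\text{if }p>4.$$

In both cases this number is $\gamma$. Therefore, almost surely for large $n$,

$$\inf_{0\le h\le w_n}\|m_{I,h}\|_p\ge w_n^{\gamma/2}\longrightarrow\infty.\tag{7.20}$$

Take $G(x)=x$ and $h=0$. Using stationarity and intervals with rational endpoints, we obtain (i).

*Proof of* (ii). Let $\chi_0\ge0$ be smooth, even, nonzero and supported in $[-1,1]$. Define

$$f=\phi+u,\qquad u(x)=\chi_0(x)\sum_{n\ge1}n^{-2}\sin(x/w_n),$$

with $\chi_0$ so small that $f\ge\phi/2$. Since $u$ is odd, $f$ is a continuous probability density. Let $G$ be the increasing map which carries $\phi$ to $f$. It is of class $C^1$, has a positive derivative, and is the identity outside $[-1,1]$. So C holds.

We next bound the bias from below. Let $\chi_1$ be smooth, compactly supported and equal to $1$ on $[-2,2]$. Uniformly for $w_n\le h\le1$,

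$$\int(K_h*f-f)(x)\,\chi_1(x)e^{-ix/w_n}dx=\big(\hat K(h/w_n)-1\big)\hat u(1/w_n)+O(w_n).$$

The remainder comes from $\phi$, by one integration by parts. The frequencies $1/w_n$ are widely separated, so

$$|\hat u(1/w_n)|=\frac{1}{2n^2}\int\chi_0+O(w_n).$$

Moreover $\sup_{|s|\ge1}|\hat K(s)|<1$. Hence, for large $n$,

$$\|K_h*f-f\|_p\ge cn^{-2}.\tag{7.21}$$

For $h\ge1$, the left side of (7.21) is continuous and positive, and it tends to $\|f\|_p$ as $h\to\infty$. So (7.21) holds for all $h\ge w_n$. By Jensen's inequality, it is also a lower bound for $E\|f_{T,h}-f\|_p$, whatever $T$ may be.

Finally, take $T_n=w_n^{\gamma/4}$, which tends to infinity. For $h\le w_n$, (7.20) with $I=[0,1]$ shows that

$$\|f_{T_n,h}\|_p\ge w_n^{\gamma/2}/T_n=T_n$$

on an event which does not depend on $h$ and whose probability tends to one. Thus $\inf_{h\ge0}E\|f_{T_n,h}-f\|_p\ge cn^{-2}$ for large $n$. Since $\ln\ln T_n\ge n$ for large $n$, the proof is complete. □
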